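\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\mr}{\le_\mathrm{m}}
\newcommand{\nmr}{\not\le_\mathrm{m}}
\newcommand{\tr}{\le_\mathrm{t}}
\newcommand{\ntr}{\not\le_\mathrm{t}}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\Avoid}{\mathit{Avoid}}
\newcommand{\true}{\mathbf{tt}}

\title{On the Exact Complexity of Thorough Refinement for Boolean and Parametric Modal Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We determine the complexity of thorough refinement for Boolean and for parametric modal transition systems (MTS), which was left open by K\v ret\'insk\'y and Sickert. Firstly, we give a deterministic algorithm running in time $2^{O(n2^k)}$, where $n$ is the input size and $k$ is the number of parameters on the right-hand side. The problem for Boolean MTS is thus EXPTIME-complete. Secondly, we prove that it is 2-EXPTIME-complete for parametric MTS, even with one action, a fixed MTS on the left, and only conjunctions of literals as obligations. Finally, we restrict the right-hand side. If it is acyclic, the Boolean and the parametric problem are complete for PSPACE and coNEXPTIME, respectively. If it is deterministic, they are complete for coNP and $\Pi_3^p$.
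\end{abstract}

\section{Introduction}

In stepwise design, a specification is repeatedly replaced by a more detailed one. Such a step is correct if it introduces no new implementations. This inclusion between sets of implementations is called \emph{thorough refinement}, and its complexity is one of the basic facts to establish about a specification formalism.

\emph{Modal transition systems} (MTS) of Larsen and Thomsen~\cite{LT88} describe sets of labelled transition systems by means of required (\emph{must}) and allowed (\emph{may}) transitions. They come with \emph{modal refinement}, a simulation-like relation that is cheap to check and implies thorough refinement, but is in general strictly stronger. Thorough refinement itself is EXPTIME-complete on MTS~\cite{BKLS12}.

Several extensions make MTS more expressive and more compact. Disjunctive MTS~\cite{LX90} can require one out of several transitions. Boolean MTS (BMTS) constrain the outgoing transitions of a state by an arbitrary propositional formula. In parametric MTS (PMTS), these formulae may also mention Boolean parameters, whose values are chosen once for the whole system~\cite{BKLMS11}.

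K\v ret\'insk\'y and Sickert~\cite{KS13} give the upper bounds NEXPTIME for thorough refinement on BMTS and 2-EXPTIME on PMTS. In both cases the lower bound is the EXPTIME-hardness inherited from MTS, and they ask for the gaps to be closed.

\paragraph{\bf Our contribution}
We close both gaps. They close at opposite ends: Boolean obligations leave the complexity class of the problem unchanged, whereas parameters raise it by an exponential, even when obligations are mere conjunctions. Below, $n$ is the size of the input $s_0,t_0$ and $k$ is the number of parameters of the right-hand side $t_0$.
\begin{itemize}
\item We decide thorough refinement in deterministic time $2^{O(n2^k)}$. Hence the problem is EXPTIME-complete on BMTS, and remains so if the left-hand side has parameters (Theorem~\ref{thm:upper}).
\item We prove 2-EXPTIME-completeness on PMTS. Hardness holds over a single action, for a fixed MTS with eleven states on the left, and for right-hand sides that are MTS in which parameters only disable states (Theorem~\ref{thm:lower}). Unconditionally, the term $2^k$ in our running time cannot be lowered to $(2-\varepsilon)^k$ (Corollary~\ref{cor:opt}).
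\item For acyclic right-hand sides, we obtain PSPACE-completeness on BMTS and coNEXPTIME-completeness on PMTS (Theorem~\ref{thm:acyclic}).
\item For deterministic right-hand sides with parameters, modal refinement is incomplete, and \cite{KS13} uses it to approximate thorough refinement. We show that it becomes exact once the left-hand side is pruned and split according to its valuation and its first step. The problem is then $\Pi^p_3$-complete, and coNP-complete if $k=0$ (Theorems~\ref{thm:split} and~\ref{thm:det}).
\end{itemize}

\paragraph{\bf Related work}
Refinement on BMTS and PMTS is studied in~\cite{BKLMS11,KS13} and in the journal article~\cite{BKLMSS15}. The bounds quoted above are those of the April 2013 arXiv version of~\cite{KS13}. The later overview in~\cite{Bas23} lists NEXPTIME for both BMTS and PMTS. By Theorem~\ref{thm:lower}, this can hold for PMTS only if NEXPTIME equals 2-EXPTIME. We are not aware of an earlier lower bound beyond EXPTIME.

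Our algorithm computes the set $\Avoid$ introduced for MTS in~\cite{BKLS12} and adapted to BMTS in~\cite{KS13}. What is new is the rule generating it, which needs no guess of exponential size. The general plan of the lower bound also comes from~\cite{BKLS12}: a fixed left-hand side generates candidate computation trees, and the right-hand side accepts the faulty ones. Quantified Boolean formulae were used to prove PSPACE-hardness for MTS in~\cite{AHLNW08}. Completeness of modal refinement for deterministic right-hand sides without parameters is treated in~\cite{BKLS09,KS13}.

Parameters are known to cost an exponential on words. Barcel\'o, Libkin and Reutter~\cite{BLR11} prove EXPSPACE-completeness of containment for parameterized regular expressions. Delb et al.~\cite{DOSSW26} prove it EXPSPACE-hard to decide whether all instances of a parametric deterministic automaton accept a common word, by letting each valuation inspect one tape cell. Our Lemma~\ref{lem:game} is an alternating version of this idea. The main work in our lower bound is to realize the resulting game in MTS, where an obligation cannot require one of two transitions and where implementations may branch arbitrarily.

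\paragraph{\bf Outline of the paper}
Section~\ref{sec:def} contains the definitions. The algorithm is given in Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}. Sections~\ref{sec:acyclic} and~\ref{sec:det} deal with acyclic and deterministic right-hand sides, and Section~\ref{sec:concl} summarizes the results. The longer proofs are given in full in the appendix.

\section{Modal Transition Systems and Their Refinements}\label{sec:def}

We use the definitions of~\cite{KS13}. A valuation is identified with the set of atoms it makes true.

\begin{definition}
A \emph{PMTS} over an alphabet $\Sigma$ is a tuple $(S,T,P,\Phi)$ with states $S$, transitions $T\subseteq S\times\Sigma\times S$ and a finite set of parameters $P$. For each $s\in S$, the \emph{obligation} $\Phi(s)$ is a propositional formula over $T(s)\cup P$, where $T(s)=\{(a,s')\mid(s,a,s')\in T\}$. A \emph{BMTS} is a PMTS with $P=\emptyset$. An \emph{MTS} is a BMTS whose obligations are conjunctions of transitions, called its must transitions.
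\end{definition}

A PMTS is \emph{deterministic} if no state has two outgoing transitions with the same action, and \emph{acyclic} if its transition graph has no cycle. A valuation $\nu\subseteq P$ turns a PMTS into a BMTS, its \emph{instance}, whose states we write $s^\nu$. The \emph{admissible sets} of $s^\nu$ form the set
\[\Tran(s^\nu)=\{M\subseteq T(s)\mid M\cup\nu\models\Phi(s)\}.\]
An \emph{implementation} is a state $i$ of a possibly infinite labelled transition system, with $\Tran(i)=\{T(i)\}$. For a set $M$ of action--state pairs, let $M(a)=\{s'\mid(a,s')\in M\}$.

\begin{definition}[Modal Refinement]
Sets $M$ and $N$ \emph{match under} a relation $R$ if, for each action $a$, every $s'\in M(a)$ has some $t'\in N(a)$ with $(s',t')\in R$, and every $t'\in N(a)$ has some $s'\in M(a)$ with $(s',t')\in R$. A relation $R$ between states of systems without parameters is a \emph{refinement relation} if, for all $(s,t)\in R$, every $M\in\Tran(s)$ matches some $N\in\Tran(t)$ under $R$. The largest one is denoted by $\mr$. For states of PMTS, $s\mr t$ means that for each $\mu$ there is $\nu$ with $s^\mu\mr t^\nu$.
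\end{definition}

The relation $\mr$ is transitive, and between implementations it is bisimilarity. The verb \emph{refine}, used alone, refers to $\mr$.

\begin{definition}[Thorough Refinement]
Let $\sem s$ consist of all implementations $i$ with $i\mr s$, so that $\sem s=\bigcup_\nu\sem{s^\nu}$. We write $s\tr t$ if $\sem s\subseteq\sem t$.
\end{definition}

Modal refinement of PMTS is defined slightly differently in~\cite{BKLMS11}. The two versions agree when the left-hand side has no parameters, so they give the same $\tr$.

The input of our problem is a state $s_0$ of a finite PMTS $(S_1,T_1,P_1,\Phi_1)$ and a state $t_0$ of a finite PMTS $(S_2,T_2,P_2,\Phi_2)$. The question is whether $s_0\tr t_0$. We write $n$ for the total size, including the formulae, and $k=|P_2|$. Hardness refers to polynomial-time many-one reductions.

A state is \emph{consistent} if it has an implementation. A set $C$ of states of a BMTS is \emph{closed} if each of its members has an admissible set with all targets in $C$. The following fact is the usual basis of pruning.

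\begin{lemma}\label{lem:cons}
The consistent states of a finite BMTS form its largest closed set. They can be computed in time $2^{O(n)}$ and polynomial space.
\end{lemma}
\begin{proof}
An admissible set matched by an implementation has only consistent targets, so the consistent states form a closed set. Conversely, choose a witnessing admissible set for each state of a closed set. This gives a labelled transition system for which the identity is a refinement relation. The largest closed set is found by repeatedly deleting states that have no witness.
\qed\end{proof}

\section{Thorough Refinement Checking}\label{sec:upper}

Suppose first that both systems are BMTS. Given $s\in S_1$ and $X\subseteq S_2$, we look for an implementation $i$ of $s$ that refines no state of $X$. Thus $i$ has to defeat every admissible set $N$ of every $t\in X$, and there may be exponentially many of them.

A set $N$ can be defeated in two ways: one of its transitions is realized by no successor of $i$, or some successor of $i$ fits no transition of $N$. The first way constrains all successors simultaneously, but it is described by a single set $B$ of \emph{blocked} transitions, common to all $N$. Once $B$ is fixed, each remaining $N$ can be given a successor of its own, and these successors are independent of each other. We write $T_2(X)=\bigcup_{t\in X}T_2(t)$.

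\begin{definition}[Avoid]\label{def:avoid}
$\Avoid$ is the least subset of $S_1\times2^{S_2}$ that contains $(s,\emptyset)$ for each consistent $s$, and contains $(s,X)$ whenever there are $M\in\Tran(s)$ and $B\subseteq T_2(X)$ such that
\begin{description}
\item[(A1)] $(s',B(a))\in\Avoid$ for all $(a,s')\in M$, and
\item[(A2)] for all $t\in X$ and $N\in\Tran(t)$ with $N\cap B=\emptyset$, there is $(a,s')\in M$ with $(s',B(a)\cup N(a))\in\Avoid$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:avoid}
We have $(s,X)\in\Avoid$ iff some implementation of $s$ refines no state of $X$. In that case there is a finite such implementation.
\end{lemma}

The proof is in Appendix~\ref{app:avoid}.

\begin{theorem}\label{thm:upper}
Thorough refinement on PMTS is decidable in deterministic time $2^{O(n2^k)}$. It is EXPTIME-complete on BMTS, and also between a PMTS on the left and a BMTS on the right.
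\end{theorem}
\begin{proof}
Replace the right-hand side by the disjoint union of its $2^k$ instances, and let $X_0=\{t_0^\nu\mid\nu\subseteq P_2\}$. By Lemma~\ref{lem:avoid},
\begin{equation}\label{eq:root}
s_0\ntr t_0\quad\text{iff}\quad(s_0^\mu,X_0)\in\Avoid\text{ for some }\mu\subseteq P_1.
\end{equation}
We treat the at most $2^n$ valuations $\mu$ one by one. The union has at most $n2^k$ states and at most $n2^k$ transitions. Hence there are at most $n2^{n2^k}$ pairs $(s,X)$, which also bounds the number of rounds of the fixpoint iteration. Testing one pair means going through at most $2^n$ sets $M$, at most $2^{n2^k}$ sets $B$, and at most $n2^k2^n$ pairs $(t,N)$. The total time is $2^{O(n2^k)}$.

For $k=0$ this is exponential, and thorough refinement is EXPTIME-hard on finite MTS~\cite{BKLS12}.
\qed\end{proof}

\section{Lower Bound for Parametric Systems}\label{sec:lower}

We now show that the second exponential is unavoidable, even in the following small fragment.

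\begin{definition}
A \emph{guarded MTS} is a PMTS in which each obligation is a conjunction of unnegated transitions and of parameter literals. The conjunction of the parameter literals in $\Phi(t)$ is the \emph{guard} of $t$.
\end{definition}

The may and must transitions of a guarded MTS do not depend on the valuation. All a valuation does is to disable the states whose guards it falsifies. The reduction has two steps, with a game on words in between.

\subsection{A Game on Parametric Automata}

A \emph{parametric automaton} $\mathcal A=(Q,q_0,F,P,\pi,\delta)$ has a finite set of states $Q$, an initial state $q_0$, accepting states $F$, a finite set of parameters $P$, and functions $\pi:Q\to P$ and $\delta:Q\times\{0,1\}\times\{0,1\}\to Q$. Under a valuation $\nu\subseteq P$, it is the deterministic automaton over $\{0,1\}$ that moves from $q$ on bit $b$ to $\delta(q,b,v)$, where $v$ is the truth value of $\pi(q)$. A word is \emph{good} if it is accepted under all valuations.

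Eve and Adam build a word by appending bits in turn, Eve first. Instead of moving, Eve may stop. She wins exactly if she stops at a good word. Formally, the \emph{winning words} form the least set $W$ that contains
\begin{itemize}
\item each $w$ of even length that is good or has $w0\in W$ or $w1\in W$, and
\item each $w$ of odd length with $w0\in W$ and $w1\in W$.
\end{itemize}
\emph{Eve wins on} $\mathcal A$ if the empty word $\epsilon$ is winning.

\begin{lemma}\label{lem:game}
Fix an alternating one-tape Turing machine $Z$. Given an input $x$ and $k\ge1$ such that $|x|<2^k$ and all computations on $x$ stay within cells $0,\dots,2^k-1$, one can construct in time polynomial in $|x|+k$ a parametric automaton with $k$ parameters on which Eve wins iff $Z$ accepts $x$.
\end{lemma}

The proof is in Appendix~\ref{app:game}.

\subsection{Construction of the Two Systems}

There is only one action, so we omit it and simply list the successors of each state. The left-hand side is the following MTS $\mathcal L$ with eleven states, where $b\in\{0,1\}$ and $x\in\{0,1,2\}$.

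\begin{center}
\begin{tabular}{|l|l|l|}
\hline
state & must successors & further may successors\\\hline
$\omega$ & $\omega$ & \\
$g_0$ & & \\
$g_1$ & $g_0$ & \\
$g_2$ & $g_1$ & \\
$c_x$ & $\omega,\ g_x$ & \\
$E_b$ & $c_b$ & $A_0,\ A_1,\ c_2$\\
$A_b$ & $c_b,\ E_0,\ E_1$ & \\\hline
\end{tabular}
\end{center}

The states $E_b$ and $A_b$ stand for positions of Eve and of Adam in which the last bit was $b$. This bit is displayed by the marker $c_b$, while the marker $c_2$ means that Eve stops. The initial state is $E_0$.

Now fix $\mathcal A$ and a fresh parameter $z$. An \emph{edge} is a triple $(q,b,v)\in Q\times\{0,1\}^2$. It \emph{leaves} $q$, its \emph{bit} is $b$, and its \emph{target} is $\delta(q,b,v)$. Its \emph{literal} is $\pi(q)$ if $v=1$ and $\neg\pi(q)$ otherwise. We add an initial edge $e_0$, which leaves no state and has bit $0$, target $q_0$ and literal $\neg z$.

The right-hand side is a guarded MTS $\mathcal R_{\mathcal A}$ with parameters $P\cup\{z\}$. It contains copies of $\omega,g_0,g_1,g_2$ and the states below. Here $\lambda$ ranges over parameter literals, $\bar\lambda$ is the opposite literal, and $e$ ranges over edges.

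\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
state & guard & must successors & further may successors\\\hline
$g_b[\lambda]$ & $\lambda$ & those of $g_b$ & \\
$\top$ & & & $\top$\\
$\top[\neg z]$ & $\neg z$ & & $\top$\\
$\infty$ & & $\infty$ & $\top$\\\hline
$e$ with bit $b$, literal $\lambda$ & & all four edges & $\infty,\ g_{1-b},\ g_b[\bar\lambda]$,\\
\quad and target $q$ & & leaving $q$ & and $g_2$ if $q\notin F$\\\hline
$y$ & & $\omega$ & $g_0,\ g_1$\\
$\ell_E$ & & $y$ & $\ell_A$\\
$\ell_A$ & & $\ell_E$ & $\infty$\\\hline
$t_0$ & & $e_0$ & $y,\ \ell_A,\ \top[\neg z]$\\\hline
\end{tabular}
\end{center}

A counterexample to $E_0\tr t_0$ has to violate $t_0$ under all valuations. The danger is that it does so in different branches for different valuations. The edges prevent this. An implementation of $E_b$ or $A_b$ can violate an edge only by missing one of its must successors, and this is a condition on \emph{all} its branches. The marker $c_b$ ensures that the missed successor is the edge that $\mathcal A$ really takes. So the valuations without $z$ all run $\mathcal A$ along all plays present in the counterexample. The valuations with $z$ use $\ell_E$ and $\ell_A$ to ensure that these plays include a complete strategy of Eve that always stops.

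\begin{lemma}\label{lem:red}
Eve wins on $\mathcal A$ iff $E_0\ntr t_0$.
\end{lemma}

The proof is in Appendix~\ref{app:red}.

\begin{theorem}\label{thm:lower}
Thorough refinement on PMTS is 2-EXPTIME-complete. It is 2-EXPTIME-hard even over one action, with the fixed state $E_0$ of $\mathcal L$ on the left and a guarded MTS on the right.
\end{theorem}
\begin{proof}
The upper bound is due to~\cite{KS13} and also follows from Theorem~\ref{thm:upper}. By~\cite{CKS81}, for $f(m)\ge\log m$, alternating space $O(f(m))$ equals deterministic time $2^{O(f(m))}$. Hence each language in 2-EXPTIME is accepted by a machine to which Lemma~\ref{lem:game} applies with $k$ polynomial in $|x|$. Together with Lemma~\ref{lem:red}, this reduces the language to non-refinement in polynomial time. Finally, 2-EXPTIME is closed under complement.
\qed\end{proof}

The reduction uses only one parameter beyond the address of a tape cell. This makes the dependence on $k$ in Theorem~\ref{thm:upper} optimal in the following sense.

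\begin{corollary}\label{cor:opt}
For no constants $c$ and $0<\varepsilon<1$ is thorough refinement on PMTS decidable in deterministic time $2^{O(n^c(2-\varepsilon)^k)}$.
\end{corollary}
\begin{proof}
By the time hierarchy theorem, some language is decidable in time $2^{O(2^m)}$ but not in time $O(2^{2^m})$, where $m$ is the input length. It is accepted in alternating space $O(2^m)$. Our reduction thus yields instances with $n=m^{O(1)}$ and $k=m+O(1)$. For these, $n^c(2-\varepsilon)^k=o(2^m)$, so the language would be decidable in time $2^{o(2^m)}$.
\qed\end{proof}

\section{Acyclic Specifications}\label{sec:acyclic}

Without cycles on the right, both problems become easier, although parameters still make a difference.

\begin{theorem}\label{thm:acyclic}
Let the left-hand side be a PMTS. Thorough refinement is PSPACE-complete if the right-hand side is an acyclic BMTS, and coNEXPTIME-complete if it is an acyclic PMTS. Both lower bounds hold with an acyclic BMTS on the left.
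\end{theorem}
\begin{proof}
We use~\eqref{eq:root}. Since $B\subseteq T_2(X)$, the sets $B(a)$ and $B(a)\cup N(a)$ in Definition~\ref{def:avoid} consist of successors of states of $X$. After at most $n$ nested applications of the rule they are therefore empty. By Lemma~\ref{lem:avoid}, a pair $(s,\emptyset)$ is in $\Avoid$ iff $s$ is consistent, which is decided by Lemma~\ref{lem:cons}.

For $k=0$, we evaluate the rule recursively. The depth is at most $n$, and each level enumerates $M$, $B$, $t$, $N$ and $(a,s')$ in polynomial space.

For arbitrary $k\le n$, an application of the rule has $2^{O(n)}$ premises, each of size $2^{O(n)}$. Non-refinement thus has a derivation tree of size $2^{O(n^2)}$, which can be guessed and verified in exponential time.

The lower bounds are proved in Appendix~\ref{app:acyclic}.
\qed\end{proof}

\section{Thorough vs.\ Modal Refinement for Deterministic Specifications}\label{sec:det}

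In the presence of parameters, determinism of the right-hand side does not make the two refinements coincide.

\begin{example}
The following is taken from~\cite{KS13}. Let $s_0$ have an optional $a$-transition to a deadlock. Let $t_0$ have an $a$-transition to a deadlock that is required if $p$ holds and forbidden otherwise. Then $s_0\tr t_0$. However, $s_0\nmr t_0$, since the two admissible sets of $s_0$ call for different values of $p$.
\end{example}

We show that, apart from inconsistent states, a choice in the \emph{first} step is the only obstacle. All later choices can be made side by side in a single implementation, which then has to be covered by a single valuation.

\begin{definition}[Components]
For $\mu\subseteq P_1$, the \emph{pruned instance} arises from the instance of the left-hand side under $\mu$ by discarding all admissible sets that have an inconsistent target. For each remaining admissible set $M$ of $s_0^\mu$, we add to the pruned instance a fresh state $s_{\mu,M}$ whose only admissible set is $M$. These states are the \emph{components} of $s_0$.
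\end{definition}

No implementation matches a discarded set. Hence pruning preserves implementations, and $\sem{s_0}=\bigcup_{\mu,M}\sem{s_{\mu,M}}$.

\begin{theorem}\label{thm:split}
Let $s_0$ be a state of a finite PMTS and $t_0$ a state of a deterministic PMTS. Then $s_0\tr t_0$ iff $s_{\mu,M}\mr t_0$ for every component $s_{\mu,M}$ of $s_0$.
\end{theorem}
\begin{proof}
The `if' part follows from transitivity of $\mr$. For the converse, fix a component and let $\Tran$ on the left refer to the pruned instance. There, every target $s'$ of an admissible set has $\Tran(s')\neq\emptyset$.

As in the de-negation of~\cite{KS13}, we take admissible sets as states. Define a labelled transition system with a state $i_K$ for each admissible set $K$, and with an $a$-transition from $i_K$ to $i_{K'}$ whenever $K'\in\Tran(s')$ for some $(a,s')\in K$. Then $\{(i_K,s)\mid K\in\Tran(s)\}$ is a refinement relation. So $i_M\in\sem{s_{\mu,M}}\subseteq\sem{t_0}$, and $i_M\mr t_0^\nu$ for some $\nu$. Put
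\[R=\{(s,t^\nu)\mid i_K\mr t^\nu\text{ for all }K\in\Tran(s)\}.\]
As $M$ is the only admissible set of $s_{\mu,M}$, we have $(s_{\mu,M},t_0^\nu)\in R$.

Let $(s,t^\nu)\in R$ and $K\in\Tran(s)$, and let $T(i_K)$ match $N\in\Tran(t^\nu)$ under $\mr$. The sets $K$, $T(i_K)$ and $N$ use the same actions. For such an action $a$, the set $N(a)$ has exactly one element by determinism, and all $a$-successors of $i_K$ refine it. Therefore every $s'\in K(a)$ is related to it by $R$. So $K$ matches $N$ under $R$, and $R$ is a refinement relation.
\qed\end{proof}

\begin{theorem}\label{thm:det}
Let the left-hand side be a PMTS. Thorough refinement is $\Pi^p_3$-complete if the right-hand side is a deterministic PMTS, and coNP-complete if it is a deterministic BMTS. Both lower bounds hold with an MTS on the left and with both sides deterministic and acyclic.
\end{theorem}

The proof is in Appendix~\ref{app:det}.

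\section{Conclusions}\label{sec:concl}

We have settled the complexity of thorough refinement for both extensions of MTS. In the table below, each problem is complete for the class shown, whether the left-hand side ranges over BMTS or over PMTS.

\begin{center}
\begin{tabular}{|l|ccc|}
\hline
right-hand side & general & acyclic & deterministic\\\hline
BMTS & EXPTIME & PSPACE & coNP\\
PMTS & ~2-EXPTIME~ & ~coNEXPTIME~ & $\Pi^p_3$\\\hline
\end{tabular}
\end{center}

The lower bounds in the first column need only conjunctive obligations. Those in the other two columns use richer formulae, and we leave open the complexity of these cases for guarded MTS.

\begin{thebibliography}{BKL{\etalchar{+}}15}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AHL+08]{AHLNW08}
A.~Antonik, M.~Huth, K.~G. Larsen, U.~Nyman, A.~W\c{a}sowski. Complexity of decision problems for mixed and modal specifications. In \emph{FoSSaCS}, 2008.

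\bibitem[Bas23]{Bas23}
D.~Basile. Non-reducible modal transition systems. arXiv:2310.08412, 2023.

\bibitem[BKL+11]{BKLMS11}
N.~Bene\v s, J.~K\v ret\'insk\'y, K.~G. Larsen, M.~H. M{\o}ller, J.~Srba. Parametric modal transition systems. In \emph{ATVA}, LNCS 6996, pages 275--289, 2011.

\bibitem[BKL+15]{BKLMSS15}
N.~Bene\v s, J.~K\v ret\'insk\'y, K.~G. Larsen, M.~H. M{\o}ller, S.~Sickert, J.~Srba. Refinement checking on parametric modal transition systems. \emph{Acta Informatica}, 52(2--3):269--297, 2015.

\bibitem[BKLS09]{BKLS09}
N.~Bene\v s, J.~K\v ret\'insk\'y, K.~G. Larsen, J.~Srba. On determinism in modal transition systems. \emph{Theor. Comput. Sci.}, 410(41):4026--4043, 2009.

\bibitem[BKLS12]{BKLS12}
N.~Bene\v s, J.~K\v ret\'insk\'y, K.~G. Larsen, J.~Srba. EXPTIME-completeness of thorough refinement on modal transition systems. \emph{Inf. Comput.}, 218:54--68, 2012.

\bibitem[BLR11]{BLR11}
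P.~Barcel\'o, L.~Libkin, J.~Reutter. Parameterized regular expressions and their languages. arXiv:1107.0577, 2011.

\bibitem[CKS81]{CKS81}
A.~K. Chandra, D.~Kozen, L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1):114--133, 1981.

\bibitem[DOS+26]{DOSSW26}
A.~Delb, {\L}.~Orlikowski, H.~Sinclair-Banks, D.~A. Spenner, K.~W\c{e}grzycki. DFA primality is EXPSPACE-complete. arXiv:2612.06284, 2026.

\bibitem[KS13]{KS13}
J.~K\v ret\'insk\'y, S.~Sickert. On refinements of Boolean and parametric modal transition systems. arXiv:1304.5278, 2013. Conference version in \emph{ICTAC}, LNCS 8049, pages 213--230, 2013.

\bibitem[LT88]{LT88}
K.~G. Larsen, B.~Thomsen. A modal process logic. In \emph{LICS}, pages 203--210, 1988.

\bibitem[LX90]{LX90}
K.~G. Larsen, L.~Xinxin. Equation solving using modal transition systems. In \emph{LICS}, pages 108--117, 1990.

\bibitem[PY86]{PY86}
C.~H. Papadimitriou, M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.

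\end{thebibliography}

\appendix
\section*{Appendix: Proofs}

\section{Thorough Refinement Checking: Proof of Lemma~\ref{lem:avoid}}\label{app:avoid}

Call an implementation of $s$ that refines no state of $X$ a \emph{witness} for $(s,X)$.

\subsubsection*{Soundness}
We construct a finite witness by induction on the derivation of $(s,X)\in\Avoid$. For the initial pairs, the proof of Lemma~\ref{lem:cons} provides one.

Otherwise, let $M$ and $B$ satisfy (A1) and (A2). Each premise used there has the form $(s',Y)$ and belongs to some $(a,s')\in M$ with $B(a)\subseteq Y$. Take a fresh state $i$ and, for each premise, give it an $a$-transition to a finite witness of that premise. Every $a$-successor of $i$ refines an element of $M(a)$, and by (A1) every element of $M(a)$ is refined by an $a$-successor. Hence $i\mr s$.

Let $t\in X$ and $N\in\Tran(t)$. If $N$ contains some $(a,t')\in B$, then no $a$-successor of $i$ refines $t'$. Otherwise, (A2) provides an action $a$ and an $a$-successor that refines no state of $N(a)$. In both cases $T(i)$ does not match $N$ under $\mr$. Hence $i\nmr t$.

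\subsubsection*{Completeness}
Fix a labelled transition system. Between its states and $S_2$, define relations $\le^\alpha$ for ordinals $\alpha$ as follows. The relation $\le^0$ is full. We put $i\le^{\beta+1}t$ iff $T(i)$ matches some $N\in\Tran(t)$ under $\le^\beta$. At limits we take intersections. This is the decreasing iteration of a monotone operator, so it stabilizes at the greatest fixpoint $\mr$.

It therefore suffices to prove by induction on $\alpha$ that if $i\mr s$ and $i\not\le^\alpha t$ for all $t\in X$, then $(s,X)\in\Avoid$. If $\alpha=0$, then $X=\emptyset$ and $s$ is consistent. If $\alpha$ is a limit, the assumption already holds for a smaller ordinal, because $X$ is finite.

Let $\alpha=\beta+1$. Choose $M\in\Tran(s)$ matched by $T(i)$ under $\mr$, and put
\[B=\{(a,t')\in T_2(X)\mid i'\not\le^\beta t'\text{ for all $a$-successors $i'$ of }i\}.\]
For $(a,s')\in M$, some $a$-successor $i'$ refines $s'$. The induction hypothesis for $i'$ gives $(s',B(a))\in\Avoid$. This is (A1).

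For (A2), let $t\in X$ and let $N\in\Tran(t)$ be disjoint from $B$. Then every $(a,t')\in N$ has an $a$-successor $i'$ with $i'\le^\beta t'$. Yet $T(i)$ does not match $N$ under $\le^\beta$. So there are $a$ and an $a$-successor $i'$ with $i'\not\le^\beta t'$ for all $t'\in N(a)$. By the definition of $B$, the same holds for all $t'\in B(a)$. Choose $(a,s')\in M$ with $i'\mr s'$. The induction hypothesis gives $(s',B(a)\cup N(a))\in\Avoid$.
\qed

\section{Lower Bound for Parametric Systems}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

We use a standard normal form. The tape alphabet of $Z$ is $\{0,1\}^m$ for a constant $m$. Halting states are accepting or rejecting. Every other state is existential or universal, and has for each symbol exactly two, possibly equal, instructions numbered $0$ and $1$. An instruction gives a new state, a symbol to write, and a head move in $\{-1,0,1\}$. The machine accepts if the existential player can force it into an accepting state. By adding $O(|x|+1)$ control states that write $x$ and return, we may assume that it starts in cell $0$ of a blank tape.

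A \emph{round} is a bit of Eve followed by a bit of Adam. A \emph{block} consists of $k+m+1$ rounds and describes one step of the machine. In block $r$, the first $k$ bits of Eve give a claimed head position $u_r$, least significant bit first. Her next $m$ bits give a claimed scanned symbol $\sigma_r$. Adam's bits in these rounds are ignored. The last round gives the number of the instruction. This is Eve's bit if the current control state is existential, and Adam's bit if it is universal.

The current control state, $\sigma_r$ and this number determine the next control state, a written symbol $\sigma'_r$ and a move $d_r$. This is so whether or not the claims are true.

The parameters are $p_0,\dots,p_{k-1}$, and we read a valuation as a number $v<2^k$. Under this valuation, the automaton checks the following for all blocks~$r$:
\begin{enumerate}
\item $u_1=0$, and no bit is read after a halting control state is reached;
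\item if $r>1$ and $u_{r-1}=v$, then $u_r=(v+d_{r-1})\bmod 2^k$;
\item if $u_r=v$, then $\sigma_r=\sigma'_{r'}$ for the last $r'<r$ with $u_{r'}=v$, and $\sigma_r$ is blank if there is no such $r'$.
\end{enumerate}
It accepts iff the word consists of complete blocks, passes all checks, and leads to an accepting control state.

To do so, it stores the control state, the position within the block, and a constant amount of further data. These data are the symbol expected by check~3, the previous move, whether $u_{r-1}=v$, the part of $\sigma_r$ read so far, Eve's last bit, and the status of the comparisons of $u_r$ with $0$, $v$ and $v+d_{r-1}$, including a carry or borrow. On reading bit $h$ of $u_r$, the comparisons are updated using $p_h$ alone. In all other states the value of $\pi$ is irrelevant. We thus obtain a parametric automaton with $O((|x|+1)k)$ states.

Call a sequence of blocks \emph{truthful} if it describes a computation, with each $u_r$ and $\sigma_r$ being the real head position and scanned symbol. A truthful sequence passes all checks under all valuations. Conversely, suppose a sequence passes check~1, and let $r$ be its first block with a false claim. If $u_r$ is false, then $r>1$ and check~2 fails for $v=u_{r-1}$. Otherwise $\sigma_r$ is false and check~3 fails for $v=u_r$.

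So the good words are exactly the truthful sequences ending in an accepting state. Eve can always tell the truth, and she loses if she does not. The remaining choices that matter are those of the acceptance game of $Z$ on $x$, with Eve as the existential player.
\qed

\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}

Let $j$ be an implementation, $t$ a state of a guarded MTS over one action, and $R$ a relation. Then $T(j)$ matches some admissible set of $t^\nu$ under $R$ iff
\begin{description}
\item[(G)] $\nu$ satisfies the guard of $t$,
\item[(Must)] for each must successor of $t^\nu$, some successor of $j$ is related to it, and
\item[(May)] each successor of $j$ is related to some successor of $t^\nu$.
\end{description}
Necessity is immediate. For sufficiency, take as the admissible set all successors of $t^\nu$ to which some successor of $j$ is related. With $R={\mr}$, the three conditions characterize $j\mr t^\nu$. We drop $\nu$ for states from which no guard is reachable.

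The implementations of $\omega$, $g_x$ and $c_x$ are bisimilar to these states, so we identify them with these states. In particular, $g_x\mr g_{x'}$ iff $x=x'$.

Call an implementation \emph{deep} if an infinite path starts in it. Every implementation refines $\top$, and every deep one refines $\infty$. A state that starts an infinite path of must transitions has only deep implementations. This applies to $\omega$, $c_x$, $E_b$, $A_b$, $\infty$, $y$, $\ell_E$, $\ell_A$ and all edges. The $g_x$ are not deep.

For $\nu\subseteq P$ and a word $w$, let $e_\nu(w)$ be the last edge in the run of $\mathcal A$ on $w$ under $\nu$, with $e_\nu(\epsilon)=e_0$. We say that an implementation
\begin{itemize}
\item \emph{escapes} $w$ if it refines $e_\nu(w)^\nu$ for no $\nu\subseteq P$, and
\item \emph{records} $w$ if all its successors escape $w$.
\end{itemize}

\subsubsection*{Step 1: Markers}
Let $\nu\subseteq P\cup\{z\}$, let $e$ be an edge and let $b\in\{0,1\}$. We claim:
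\begin{description}
\item[(F1)] $c_b\nmr e^\nu$ iff $e$ has bit $b$ and $\nu$ satisfies the literal of $e$. In particular, $c_b$ escapes $w$ if $b$ is the last bit of $0w$.
\item[(F2)] $c_2\nmr e^\nu$ iff the target of $e$ is in $F$. In particular, $c_2$ escapes $w$ iff $w$ is good.
\item[(F3)] Both $c_0$ and $c_1$ refine $y$. The marker $c_2$ refines neither $y$ nor $\ell_A$. No implementation of $A_b$ refines $y$.
\end{description}

Edges have no guards, their must successors are edges, and $\infty$ is a successor of each of them. So adding all pairs $(\omega,e^\nu)$ to $\mr$ gives a refinement relation, that is, $\omega$ refines all edges. Consequently, $c_x\mr e^\nu$ iff $g_x$ refines a successor of $e^\nu$. As $g_x$ is not deep, this successor has to be $g_x$ or an enabled guarded copy of $g_x$. Now (F1) and (F2) can be read off the table of $\mathcal R_{\mathcal A}$.

The first statement of (F3) is immediate. The successor $g_2$ of $c_2$ refines none of $\omega,g_0,g_1,\ell_E,\infty$, which gives the second. An implementation of $A_b$ has the successor $c_b$, which refines none of $\omega,g_0,g_1$. This gives the third.

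\subsubsection*{Step 2: Moves of the Automaton}
\begin{description}
\item[(F4)] An implementation $j$ of $E_b$ or of $A_b$ escapes $w$ iff it records $wb$.
\end{description}

Fix $\nu\subseteq P$ and let $q$ be the target of $e_\nu(w)$. All successors of $j$ are deep, so they refine $\infty$, and (May) holds for $j$ and $e_\nu(w)^\nu$. Hence $j\nmr e_\nu(w)^\nu$ iff some edge leaving $q$ is, under $\nu$, refined by no successor of $j$. One of the successors of $j$ is $c_b$. By (F1), it refines all edges leaving $q$ except $e_\nu(wb)$. So $j\nmr e_\nu(w)^\nu$ iff no successor of $j$ refines $e_\nu(wb)^\nu$. Quantifying over $\nu$ gives (F4).

\subsubsection*{Step 3: The Initial State}
\begin{description}
\item[(F5)] An implementation $i$ of $E_0$ lies outside $\sem{t_0}$ iff it records $\epsilon$ and $i\nmr\ell_E$.
\end{description}

Under $\nu\subseteq P$, every implementation refines $\top[\neg z]$. So $i\nmr t_0^\nu$ iff no successor of $i$ refines $e_0^\nu$. This holds for all $\nu\subseteq P$ iff $i$ records $\epsilon$.

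Assume now that $i$ records $\epsilon$, and let $\nu'=\nu\cup\{z\}$ with $\nu\subseteq P$. It remains to show that $i\nmr t_0^{\nu'}$ iff $i\nmr\ell_E$. The successor $c_0$ of $i$ refines $e_0^{\nu'}$ by (F1) and $y$ by (F3), so (Must) holds for both $t_0^{\nu'}$ and $\ell_E$. The state $\top[\neg z]$ is disabled. Hence
\begin{itemize}
\item $i\nmr t_0^{\nu'}$ iff some successor of $i$ refines none of $y$, $\ell_A$, $e_0^{\nu'}$;
\item $i\nmr\ell_E$ iff some successor of $i$ refines neither $y$ nor $\ell_A$.
\end{itemize}
The two conditions are equivalent. Indeed, a successor $j$ that does not refine $y$ is $c_2$ or implements $A_0$ or $A_1$. So no successor of $j$ is a deadlock. Among the states reachable from $e_0$, only $g_0[z]$ mentions $z$. It is a may-only successor of $e_0$ and a successor of no other state, and only deadlocks can refine it. Therefore $j\mr e_0^{\nu'}$ iff $j\mr e_0^\nu$. The latter fails because $i$ records $\epsilon$.

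\subsubsection*{Step 4: From a Strategy to a Counterexample}
Let $w$ be a winning word of even length, and let $b$ be the last bit of $0w$. By induction on the definition of $W$, we construct an implementation $j$ of $E_b$ that records $w$ and does not refine $\ell_E$.

If $w$ is good, let $j$ have the successors $c_b$ and $c_2$. It records $w$ by (F1) and (F2). By (F3), the successor $c_2$ violates (May) for $\ell_E$.

Otherwise, there is a bit $d$ such that $wd0$ and $wd1$ entered $W$ before $w$. Let $j_0$ and $j_1$ be the implementations of $E_0$ and $E_1$ constructed for them. By (F4), both escape $wd$, and so does $c_d$ by (F1). Let $j'$ have the successors $c_d,j_0,j_1$. Then $j'$ implements $A_d$ and records $wd$, so it escapes $w$ by (F4).

No successor of $j'$ refines $\ell_E$. For $j_0$ and $j_1$ this is the induction hypothesis. For $c_d$ it holds because $g_d$ is not deep and thus refines neither $y$ nor $\ell_A$. Hence $j'\nmr\ell_A$, and $j'\nmr y$ by (F3). The state $j$ with successors $c_b$ and $j'$ therefore implements $E_b$, records $w$, and does not refine $\ell_E$.

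If Eve wins, we take $w=\epsilon$ and obtain $E_0\ntr t_0$ from (F5).

\subsubsection*{Step 5: No Counterexample without a Strategy}
Let $R$ be the union of $\mr$ with
\begin{itemize}
\item all pairs $(j,\ell_E)$ where $j$ implements some $E_b$ and records a word $w\notin W$ of even length, and
\item all pairs $(j,\ell_A)$ where $j$ implements some $A_b$ and records a word $w\notin W$ of odd length.
\end{itemize}
We check that $R$ is a refinement relation.

Consider a pair of the first kind. The successor $c_b$ refines $y$, which gives (Must), and also (May) for this successor. The marker $c_2$ is not a successor of $j$, since otherwise $w$ would be good by (F2), and hence winning. Every remaining successor $j'$ implements some $A_d$ and escapes $w$. By (F4) it records $wd$, and $wd\notin W$ because $w\notin W$. So $(j',\ell_A)\in R$.

Consider a pair of the second kind. All successors of $j$ refine $\infty$, which gives (May). As $w\notin W$, there is $d$ with $wd\notin W$. Since $E_d$ is a must successor of $A_b$, some successor $j'$ implements $E_d$. It escapes $w$, so it records $wd$ by (F4). Hence $(j',\ell_E)\in R$, which gives (Must).

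If Eve does not win, then $\epsilon\notin W$, so every implementation of $E_0$ that records $\epsilon$ refines $\ell_E$. By (F5), $E_0\tr t_0$.
\qed

\section{Acyclic Specifications: Lower Bounds of Theorem~\ref{thm:acyclic}}\label{app:acyclic}

Both reductions use a gadget that tests for the presence of a trace. Fix $m\geq1$. The states $u_1,\dots,u_m$ have obligation $\true$, and for $h<m$ the state $u_h$ has a transition to $u_{h+1}$ under every action. So $u_h$ is refined by all implementations with no path longer than $m-h$.

A \emph{pattern} $\gamma$ is a family of formulae $\gamma_{h,a}$ over the parameters, for $1\le h\le m$ and $a\in\Sigma$. A word $a_1\dots a_m$ \emph{fits} $\gamma$ under $\nu$ if $\nu\models\gamma_{h,a_h}$ for all $h$. For a pattern $\gamma$ we introduce states $r^\gamma_0,\dots,r^\gamma_m$. The last one has no transitions and obligation $\true$. For $1\le h\le m$, the state $r^\gamma_{h-1}$ has transitions to $r^\gamma_h$ and to $u_h$ under every action, and
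\[\Phi(r^\gamma_{h-1})=\bigvee_{a\in\Sigma}\bigl(\gamma_{h,a}\wedge(a,r^\gamma_h)\bigr).\]

Let $i$ have no path longer than $m$. Then $i$ refines $r_0^\gamma$ under $\nu$ iff some trace of $i$ fits $\gamma$ under $\nu$. This follows by backward induction along the gadget. Indeed, $u_h$ covers all successors, and the obligations are monotone in the transitions, so it suffices to evaluate them on the set of all transitions realized by some successor.

For the same reason, patterns can be combined. Let $t_0$ have the transitions of several states $r_0^\gamma$, and let its obligation be a positive Boolean combination of their obligations and of formulae over the parameters. Then $i\mr t_0^\nu$ iff the same combination of the corresponding conditions is true.

\subsubsection*{PSPACE-Hardness}
Take a quantified Boolean formula $Q_1x_1\dots Q_mx_m\,\psi$ with $\psi$ in conjunctive normal form, and let $\Sigma=\{0,1\}$. The left-hand side has states $s_0,\dots,s_m$, where $s_m$ is a deadlock with obligation $\true$. The state $s_{h-1}$ has the transitions $(0,s_h)$ and $(1,s_h)$. Its obligation is their conjunction if $Q_h=\forall$, and their disjunction if $Q_h=\exists$.

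For each clause, take the pattern in which $\gamma_{h,b}$ is false if setting $x_h=b$ satisfies the clause, and true otherwise. Let $t_0$ be the disjunction of these patterns. An implementation of $s_0$ lies outside $\sem{t_0}$ iff all its traces of length $m$ satisfy $\psi$.

The tree of a winning strategy of the existential player is such an implementation. Conversely, given such an implementation, the existential player wins by walking down its transitions. So the formula is true iff $s_0\ntr t_0$. As PSPACE is closed under complement, hardness follows.

\subsubsection*{coNEXPTIME-Hardness}
It is NEXPTIME-complete to decide whether a graph on $\{0,1\}^d$, whose adjacency relation is given by a Boolean circuit, is 3-colourable~\cite{PY86}. Let $m=d+1$, and let $\Sigma$ consist of $0$, $1$ and three colours. On the left, for $1\le h\le d$, the state $s_{h-1}$ has must transitions $(0,s_h)$ and $(1,s_h)$. The state $s_d$ has a transition under each colour to a deadlock $s_m$, and its obligation is their disjunction. Thus every implementation of $s_0$ has, for each vertex $v$, a trace $v\kappa$ with some colour $\kappa$.

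The parameters on the right encode two vertices $v,v'$, a colour $\kappa$ (one parameter per colour), and a value for each gate of the circuit. A formula $\eta$ of polynomial size says that exactly one colour is selected, that the gate values are those computed on input $(v,v')$, and that the output is true. Let $t_0$ be the conjunction of $\eta$, the pattern fitted only by $v\kappa$, and the pattern fitted only by $v'\kappa$.

An implementation of $s_0$ lies outside $\sem{t_0}$ iff it has no traces $v\kappa$ and $v'\kappa$ with $v,v'$ adjacent. From such an implementation we get a proper colouring by picking one available colour for each vertex. Conversely, a proper colouring gives such an implementation, namely the full binary tree of depth $d$ with one colour transition at each leaf. So the graph is 3-colourable iff $s_0\ntr t_0$.
\qed

\section{Deterministic Specifications: Proof of Theorem~\ref{thm:det}}\label{app:det}

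\subsubsection*{Upper Bounds}
Fix valuations $\mu$ and $\nu$, a closed set $C$ of the left-hand instance under $\mu$, and $M\in\Tran(s_0^\mu)$ with all targets in $C$. A \emph{violation} is a sequence of triples $(s_h,t_h,M_h)$, $0\le h\le r$, starting with $(s_0,t_0,M)$, such that
\begin{itemize}
\item each $M_h$ is in $\Tran(s_h^\mu)$ and has all targets in $C$;
\item for each $h<r$ there is an action $a$ with $(a,s_{h+1})\in M_h$ and $(t_h,a,t_{h+1})\in T_2$;
\item no admissible set of $t_r^\nu$ uses exactly the actions used by $M_r$.
\end{itemize}
By determinism, at most one subset of $T_2(t_r)$ uses exactly these actions, so the last condition can be tested in polynomial time. In a shortest violation, the pairs $(s_h,t_h)$ with $h\ge1$ are distinct. Hence the existence of a violation is an NP property.

Let $C$ be the set of all consistent states. We claim that a violation exists iff $s_{\mu,M}\nmr t_0^\nu$. If $s_{\mu,M}\mr t_0^\nu$, then determinism propagates $\mr$, taken in the pruned instance, along every sequence with the first two properties. So the third property fails. If there is no violation, take $(s_{\mu,M},t_0^\nu)$ together with all pairs $(s_h^\mu,t_h^\nu)$, $h\geq1$, occurring in sequences with the first two properties. These pairs form a refinement relation, since each admissible set on the left matches the admissible set on the right that uses the same actions.

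By Lemma~\ref{lem:cons}, every closed set consists of consistent states, and a violation remains one when $C$ grows. With Theorem~\ref{thm:split}, we conclude that $s_0\ntr t_0$ iff
\begin{quote}
there are $\mu$, a closed set $C$ with witnessing admissible sets, and $M$ as above, such that for all $\nu$ there is a violation.
\end{quote}
This is a $\Sigma_3^p$ condition. For $P_2=\emptyset$ it is an NP condition.

\subsubsection*{Lower Bounds}
Take a formula $\forall X\exists Y\forall Z\,\psi$ with disjoint sets of variables $X,Y,Z$, and let $\Sigma=X\cup Z\cup\{\#\}$. Let $d$ be a deadlock with obligation $\true$. On the left, $s_0$ has a must transition $(\#,s_1)$ and may transitions $(x,d)$ for $x\in X$. The state $s_1$ has may transitions $(z,d)$ for $z\in Z$.

The right-hand side has the same transition graph on states $t_0,t_1,d$. Its parameters are $X\cup Y$, and
\[\Phi(t_0)=(\#,t_1)\wedge\bigwedge_{x\in X}\bigl((x,d)\Leftrightarrow x\bigr),\qquad\Phi(t_1)=\psi[(z,d)/z\text{ for }z\in Z].\]
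The components of $s_0$ correspond to the valuations of $X$. A component refines $t_0^\nu$ iff $\nu$ agrees with it on $X$ and $\psi$ holds under $\nu$ for all valuations of $Z$. By Theorem~\ref{thm:split}, $s_0\tr t_0$ iff the formula is true. This proves $\Pi_3^p$-hardness. For $X=Y=\emptyset$ the right-hand side is a BMTS, and we obtain coNP-hardness.
\qed

\end{document}
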